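\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Thompson Sampling is Rate-Optimal\\ for Smooth Continuum-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grant and Leslie bounded the Bayesian regret of Thompson Sampling for reward functions with $M$ Lipschitz derivatives, and asked whether the polynomial gap to their lower bound is caused by the algorithm or by the analysis. We close the gap up to a constant factor: under every prior the regret is $O(T^{(M+2)/(2M+3)})$. More generally, for smoothness $\beta$, zooming exponent $z$ and noise of finite variance, the regret is $O(T^{(\beta+z)/(2\beta+z)})$ in any dimension. The bound has no logarithmic factor, extends to noise of infinite variance, and is matched by a lower bound. It yields $O(\sqrt T)$ Bayesian regret for smooth Gaussian process priors. By duality we also obtain the exact order of the frequentist minimax regret for H\"older classes and Mat\'ern kernel bandits of every smoothness. The proofs analyse a least squares estimator whose rate of forgetting is set by the posterior.
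\end{abstract}

\section{Introduction}

Thompson Sampling (TS) \citep{Thompson1933} plays each action with the posterior probability that it is the best one. Once a Bayesian model is fixed, the rule has nothing to tune. Algorithms designed for continuous action sets look quite different, since they maintain a discretisation and refine it on a prescribed schedule. It is natural to ask whether TS loses anything by doing without one.

\citet{GL2020} studied this question for reward functions with Lipschitz derivatives. Their upper bound, obtained through the eluder dimension, exceeds their lower bound by a power of the horizon. We show that TS attains the lower bound up to a constant. We also show that it attains the faster optimal rates available when few actions are nearly optimal, which are the rates that adaptive discretisation was invented to achieve.

\subsection{Bandit Problems}

In a continuum-armed bandit \citep{Agrawal1995}, a player repeatedly chooses a point of a set $\cA\subset\R^d$ and receives a noisy value of an unknown function $f$ at that point. Regret is the reward lost relative to always choosing a maximiser of $f$. Two features of $f$ determine how small it can be. Smoothness controls how much one observation reveals about nearby actions. The size of the set of nearly optimal actions controls how many regions must be examined closely.

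\subsection{Thompson Sampling}

In each round TS draws a function from the posterior and plays its maximiser. Given the history, the action played therefore has the same law as the optimal action. The confidence-set analysis of \citet{RVR2014} rests on this fact. We use two further facts: the two actions are conditionally independent, and their common law is a martingale. Together these force TS to gather information at a steady rate in the directions that matter for the optimal action.

\subsection{Model}

Let $\cA$ be compact, and let $f$ be a random continuous function on $\cA$ with $\E\|f\|_\infty<\infty$. Its law is the prior. In round $t$ the player chooses $A_t\in\cA$ and observes $R_t=f(A_t)+\eta_t$. Put
\[
\cH_t=\sigma(A_1,R_1,\dots,A_t,R_t),\qquad \cG_t=\sigma(f,\cH_{t-1},A_t),\qquad \E_t=\E[\,\cdot\mid\cH_{t-1}].
\]
We assume that, for some $q\in(1,2]$ and $\sigma\ge0$,
\begin{equation}\label{eq:noise}
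\E[\eta_t\mid\cG_t]=0,\qquad \E[|\eta_t|^q\mid\cG_t]\le\sigma^q,
\end{equation}
and we write $q'=q/(q-1)$. Noise that is conditionally sub-exponential, as in \citet{GL2020}, satisfies \eqref{eq:noise} with $q=q'=2$.

Ties are broken by an arbitrary fixed measurable rule $a^*$, which assigns to each function one of its maximisers. Let $A^*=a^*(f)$. TS draws $\tilde f_t$ from the law of $f$ given $\cH_{t-1}$, using fresh randomness, and plays $A_t=a^*(\tilde f_t)$. Thus
\begin{equation}\label{eq:ts}
\text{given $\cH_{t-1}$, the action $A_t$ is independent of $f$ and has the law of $A^*$.}
\end{equation}
The Bayesian regret is
\[
BR(T)=\sum_{t=1}^T r_t,\qquad r_t=\E[f(A^*)-f(A_t)].
\]
The frequentist regret of a policy is the same sum for a fixed, non-random $f$. We write $|\cdot|$ for the Euclidean norm.

\subsection{Related Work}\label{sec:related}

The closest work is \citet{GL2020}. Let $\mathcal F_{C,M,L}$ be the class of functions $[0,1]\to[0,C]$ whose derivatives of orders $0,\dots,M$ are $L$-Lipschitz. For any prior on this class they prove
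\begin{equation}\label{eq:GL}
BR(T)=O\big(T^{(2M^2+11M+10)/(4M^2+14M+12)}\big),
\end{equation}
together with a lower bound of order $T^{(M+2)/(2M+3)}$ for all algorithms. For $K$ arms, \citet{BL2013} show that TS has Bayesian regret $O(\sqrt{KT})$ under any prior. For linear rewards in dimension $p$, the corresponding bound is $O(p\sqrt{T\log T})$ \citep{DVR2018}. \citet{Gouverneur2025} extend the latter approach to infinite action sets and Lipschitz rewards.

For Lipschitz rewards, the algorithms of \citet{KSU2008} and \citet{BMSS2011} adapt to the size of the near-optimal set, up to logarithmic factors. \citet{Lu2019} allow heavy tails, and \citet{LC2018} study the joint effect of smoothness and this size. For higher smoothness $\beta$, \citet{LWS2021} obtain frequentist regret $\tilde O(T^{(\beta+d)/(2\beta+d)})$ by treating each small cube as a misspecified linear bandit with polynomial features. We borrow this reduction, but use it only in the analysis. For the Mat\'ern-$\nu$ reproducing kernel Hilbert space (RKHS), the lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$ is due to \citet{SBC2017}. \citet{MS2026} match it for $\nu<2$ and leave a gap of $\sqrt{\log T}$ for $\nu\ge2$. Heavy-tailed kernel bandits are studied by \citet{CG2019} and \citet{TSJ2025}. A lower bound stated by \citet{Paquier2026} is discussed in Section~\ref{sec:compare}.

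For Gaussian process priors, the standard bounds on the Bayesian regret of TS use the maximum information gain \citep{RVR2014}. They give $\tilde O(\sqrt T)$ for the squared exponential kernel and $\tilde O(T^{(\nu+d)/(2\nu+d)})$ for Mat\'ern kernels. Building on \citet{Iwazaki2025}, \citet{TI2026} prove a high-probability bound of $\tilde O(\sqrt T)$ for TS when $\nu>2$, with constants that depend on the shape of the sample path near its maximum. A recent preprint \citep{PWUCB2026} treats nearly tight Bayesian regret for an upper confidence rule. In one dimension, \citet{Scarlett2018} proves a lower bound of $\Omega(\sqrt T)$ for smooth stationary priors.

\subsection{Key Contributions and Structure}

Our main results are Theorems~\ref{thm:worst} and~\ref{thm:zoom}. They show that
\[
BR(T)=O\big(T^{1-\beta/(q'\beta+z)}\big),
\]
where $\beta$ is the smoothness and $z\le d$ is a zooming exponent of the prior. Theorem~\ref{thm:lower} gives a matching lower bound for all $d,\beta,q$ and $z$. The case $d=z=1$, $\beta=M+1$, $q=2$ replaces \eqref{eq:GL} by $O(T^{(M+2)/(2M+3)})$.

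There are three further consequences. For linear bandits, TS has Bayesian regret $O(p\sqrt T)$. For squared exponential priors and Mat\'ern priors with $\nu>2$ it has Bayesian regret $O(\sqrt T)$, and for all other Mat\'ern priors at most $T^{1/2+o(1)}$. Finally, the logarithmic gap of \citet{MS2026} for Mat\'ern kernels can be closed.

Section~\ref{sec:general} gives a bound for one region of the action set. Section~\ref{sec:smooth} applies it to smooth functions, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{A Local Bound on the Bayesian Regret}\label{sec:general}

For a measurable set $D\subseteq\cA$, define
\[
BR_D(T)=\sum_{t=1}^T\E\big[f(A^*)\one_D(A^*)-f(A_t)\one_D(A_t)\big].
\]
These quantities add up to $BR(T)$ over any finite partition of $\cA$. We bound each of them in terms of the prior probability that $D$ contains the optimal action.

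To cover unbounded priors we need a weighted form of this probability. A \emph{weight} is an integrable random variable $W=W(f)\ge1$. Let $\bar A_t$ equal $A^*$ or $A_t$ according to an independent fair coin. Let $\bar A=\bar A_\iota$, where $\iota$ is an independent index in $\{1,\dots,T\}$ with $\PP(\iota=t)\propto t^{-1/2}$. Define the finite measure
\begin{equation}\label{eq:mu}
\mu(D)=\E[W\one_D(\bar A)].
\end{equation}
By \eqref{eq:ts}, $\bar A$ has the law of $A^*$. Hence $\mu(D)\ge\PP(A^*\in D)$, with equality when $W=1$. The choice $W=1$ is all that is needed to improve \eqref{eq:GL}.

\begin{theorem}\label{thm:local}
Let $\phi:\cA\to\R^p$ be measurable, with $|\phi|\le1$ and $\phi=0$ outside $D$. Let $W$ be a weight, let $\theta=\theta(f)\in\R^p$, and let $Y_t$ be a measurable function of $R_t$. Suppose there are constants $S,\epsilon,v\ge0$ such that, almost surely,
\[
|\theta|\le S\sqrt W,\qquad \sup_{a\in D}|f(a)-\theta^\top\phi(a)|\le\epsilon\sqrt W,
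\]
and, on the event $\{A_t\in D\}$,
\[
\big|\E[Y_t\mid\cG_t]-\theta^\top\phi(A_t)\big|\le\epsilon\sqrt W,\qquad \Var(Y_t\mid\cG_t)\le v^2 .
\]
Then TS satisfies
\[
BR_D(T)\le\big(82vp+16S\sqrt p\big)\sqrt{\mu(D)T}+10\,\epsilon\sqrt p\,\mu(D)T .
\]
\end{theorem}

As a first example, let $f=\theta^\top\phi$ on $D=\cA$, with $q=2$ and $S^2=\E|\theta|^2\in(0,\infty)$. Taking $Y_t=R_t$ and $W=1+|\theta|^2/S^2$ gives
\[
BR(T)\le(82\sigma p+16S\sqrt p)\sqrt{2T}.
\]
For $\sigma=O(1)$ and $S=O(\sqrt p)$ this is $O(p\sqrt T)$, the order of the lower bound of \citet{RT2010}.

Theorem~\ref{thm:local} is proved in Appendix~\ref{app:local}. Following \citet{RVR2014}, we bound the regret by the errors of an estimator at $A^*$ and at $A_t$. Our estimator is discounted ridge regression, a tool from non-stationary bandits \citep{RVC2019}. Here $f$ does not change, and the discounting serves to remove logarithms. Forgetting at rate $1/t$ stops noise from accumulating over the $\log T$ time scales. Further forgetting, in proportion to the posterior mean leverage of $A^*$, controls the approximation error. TS itself never computes this estimator.

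\section{Bounds for Smooth Function Classes}\label{sec:smooth}

From now on $\cA=[0,1]^d$. For $\beta>0$, let $[f]_\beta$ be the least $L$ such that, on every axis-parallel cube of side $h$ in $\cA$, the function $f$ is uniformly within $Lh^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. Put $\|f\|_\beta=\|f\|_\infty+[f]_\beta$. By Taylor's theorem, $[f]_\beta$ is at most a constant times the usual $\beta$-H\"older seminorm. In particular, $[f]_{M+1}\le L$ on $\mathcal F_{C,M,L}$.

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:worst}
Let $B,L>0$, and suppose that $\|f\|_\infty+\sigma\le B$ and $[f]_\beta\le L$ almost surely. There is a constant $c=c(d,\beta)$ such that, for every $T$, TS satisfies
\begin{equation}\label{eq:worst}
BR(T)\le c\Big(BT^{1/q}+L^{\frac{d}{q'\beta+d}}B^{\frac{q'\beta}{q'\beta+d}}\,T^{1-\frac{\beta}{q'\beta+d}}\Big).
\end{equation}
In particular, for every prior on $\mathcal F_{C,M,L}$ and noise of bounded conditional variance,
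\[
BR(T)=O\big(T^{(M+2)/(2M+3)}\big).
\]
\end{theorem}

The proof uses the following case of Theorem~\ref{thm:local}, derived in Appendix~\ref{app:cube}.

\begin{proposition}\label{prop:cube}
Let $W$ be a weight and let $B,L>0$ with $B\ge\sigma$. Suppose that $\|f\|_\infty+\sigma\le BW^{1/4}$ and $[f]_\beta\le LW^{1/2}$ almost surely. Then, for every cube $D$ of side $h$,
\[
BR_D(T)\le c(d,\beta)\big\{B(\mu(D)T)^{1/q}+Lh^\beta\mu(D)T\big\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Take $W=1$, so that $\mu$ is a probability measure. Partition $\cA$ into $m^d$ cubes of side $1/m$. Proposition~\ref{prop:cube} and H\"older's inequality give
\[
BR(T)\le c\big(Bm^{d/q'}T^{1/q}+Lm^{-\beta}T\big).
\]
Now choose $m=\lceil((L/B)^{q'}T)^{1/(q'\beta+d)}\rceil$.
\end{proof}

\subsection{Zooming Bound}

Let $\cD_j$ be the partition of $\cA$ into dyadic cubes of side $2^{-j}$. Let $N_j(f,u)$ be the number of these cubes that contain a point $a$ with $\max f-f(a)\le u$. Condition \eqref{eq:zoom} below is a version, averaged over the prior, of the zooming dimension of \citet{KSU2008}. Its second part always holds with $z=d$.

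\begin{theorem}\label{thm:zoom}
Let $\beta>0$ and $z\in[0,d]$. Suppose that
\begin{equation}\label{eq:zoom}
\E\|f\|_\beta^{4+12d/\beta}\le c_0,\qquad \E N_j(f,2^{-j\beta})\le c_02^{jz}\quad\text{for all }j\ge0 .
\end{equation}
There is a constant $C=C(d,\beta,q,\sigma,c_0)$ such that, for every $T$, TS satisfies
\[
BR(T)\le C\,T^{1-\beta/(q'\beta+z)}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:zoom}, restarts the analysis at a round $s$ and uses a partition that is fine where the posterior of $A^*$ has large mass. If much of that mass lies on poor actions, then $r_s$ is large. The cost of those cubes can therefore be charged to a small multiple of $r_s$, which gives a contracting recursion. Bounding regret by a fraction of itself is familiar from the self-bounding analysis of \citet{ZS2021}.

Theorem~\ref{thm:zoom} needs only moments of $\|f\|_\beta$, so it applies to Gaussian processes. We verify its hypotheses for them in Appendix~\ref{app:gp}.

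\begin{corollary}\label{cor:gp}
Let $f$ be a centred Gaussian process on $[0,1]^d$, and let $q=2$.
\begin{enumerate}
\item[(a)] If $f$ has $C^2$ sample paths and $\Cov(\nabla f(a))$ is nonsingular for every $a$, then TS has $BR(T)=O(\sqrt T)$. This includes the squared exponential kernel and the Mat\'ern kernels with $\nu>2$.
\item[(b)] If $f$ has a Mat\'ern kernel with any $\nu>0$, then TS has $BR(T)=O(T^{1/2+\delta})$ for every $\delta>0$.
\end{enumerate}
\end{corollary}

\subsection{Regret Lower Bound}

The next result adapts the standard bump construction \citep{Kleinberg2005,GL2020}, with two-point noise as in \citet{BCL2013}. We prove it in Appendix~\ref{app:lower} to confirm optimality under exactly our hypotheses.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $\beta>0$, $q\in(1,2]$ and $z\in[0,d]$. There are constants $c_0,c>0$ with the following property. For every $T$ there are a prior satisfying \eqref{eq:zoom}, with $\|f\|_\beta\le c_0$ almost surely, and noise satisfying \eqref{eq:noise} with $\sigma=4$, under which every policy has Bayesian regret at least $c\,T^{1-\beta/(q'\beta+z)}$. When $q=2$ the noise may be taken to be standard Gaussian.
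\end{theorem}

\subsection{Comparing Upper and Lower Bounds}\label{sec:compare}

Theorems~\ref{thm:worst} and~\ref{thm:zoom} thus have the best possible order in $T$. For $\mathcal F_{C,M,L}$ with $M=0,1,2$, the exponents $5/6$, $23/30$, $5/7$ in \eqref{eq:GL} become $2/3$, $3/5$, $4/7$. This answers the question of \citet{GL2020}: the gap came from the analysis.

Since \eqref{eq:worst} is uniform over priors, minimax duality converts it into a frequentist bound, as in \citet{BDKP2015} and \citet{LS2019}. The details are in Appendix~\ref{app:minimax}.

\begin{corollary}\label{cor:minimax}
Given $d,\beta,q,B,L$ and $T$, there is a randomised policy whose frequentist regret obeys the bound \eqref{eq:worst}, with a larger $c(d,\beta)$, for every $f$ and every noise satisfying \eqref{eq:noise} with $\|f\|_\infty+\sigma\le B$ and $[f]_\beta\le L$. For every $\nu>0$, this applies with $\beta=\nu$ to any ball of the Mat\'ern-$\nu$ RKHS on $[0,1]^d$.
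\end{corollary}

With Gaussian noise, the minimax regret over a H\"older ball is therefore $\Theta(T^{(\beta+d)/(2\beta+d)})$. By the lower bound of \citet{SBC2017}, the minimax regret over a Mat\'ern ball is $\Theta(T^{(\nu+d)/(2\nu+d)})$ for every $\nu>0$.

Corollary~\ref{cor:minimax} conflicts with Theorem~3 of \citet{Paquier2026}, which states a lower bound with an extra factor $(\log T)^{\beta/(2\beta+d)}$ for all sequential designs. That statement also conflicts with a classical bound. For $\beta\le1$, the MOSS algorithm \citep{AB2009} on a grid of $K\asymp T^{d/(2\beta+d)}$ points has regret $O(\sqrt{KT}+TK^{-\beta/d})=O(T^{(\beta+d)/(2\beta+d)})$. So the extra factor cannot be necessary in general when queries are adaptive.

\section{Conclusion}\label{sec:conc}

Exact TS attains the optimal order of Bayesian regret on smooth continuum-armed bandits, for every dimension, smoothness, zooming exponent and noise moment $q\in(1,2]$. The adaptive partition that other algorithms construct is needed only in the proof.

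Several questions remain. Our constants for smooth classes grow quickly with $d$. For Mat\'ern priors with $\nu\le2$, we do not know whether the factor $T^\delta$ in Corollary~\ref{cor:gp} can be removed. Corollary~\ref{cor:minimax} is an existence result, and does not bound the frequentist regret of TS under a given prior. Finally, our proofs rely on \eqref{eq:ts}, so the second question of \citet{GL2020}, on approximate posterior sampling, is not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:local}: Local Regret Bound}\label{app:local}

Write
\[
\phi_t=\phi(A_t),\qquad \pi_t=\E_t\one_D(A^*),\qquad \pi=\PP(A^*\in D),\qquad \mu_t=\E[W\one_D(\bar A_t)],\qquad \mu=\mu(D).
\]
The process $(\pi_t)$ is a martingale with mean $\pi\le\mu$, and $\PP(A_t\in D)=\pi$. The number $\mu$ is the average of $\mu_1,\dots,\mu_T$ with weights proportional to $t^{-1/2}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, each weight is at least $1/(2T)$. This and Jensen's inequality give
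\begin{equation}\label{eq:musums}
\sum_{t\le T}\mu_t\le2\mu T,\qquad \sum_{t\le T}\sqrt{\mu_t/t}\le2\sqrt{\mu T}.
\end{equation}

\paragraph{The estimator.} Starting from $V_1=I$, define recursively
\begin{gather*}
w_t(a)=\phi(a)^\top V_t^{-1}\phi(a),\qquad x_t=\E_tw_t(A^*),\qquad g_t=\frac{x_t}{4p},\qquad \rho_t=\frac{t}{t+1}(1-g_t),\\
V_{t+1}=\rho_t(V_t+\phi_t\phi_t^\top)+(1-\rho_t)I .
\end{gather*}
By induction $V_t\succeq I$, so $0\le w_t\le1$, $0\le g_t\le1/4$ and $0<\rho_t<1$. The objects $V_t,w_t,x_t,g_t,\rho_t$ are $\cH_{t-1}$-measurable, and $x_t=\E_tw_t(A_t)$ by \eqref{eq:ts}. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\rho_tV_{t+1}^{-1}\preceq(V_t+\phi_t\phi_t^\top)^{-1}=V_t^{-1}-\frac{V_t^{-1}\phi_t\phi_t^\top V_t^{-1}}{1+w_t(A_t)}.
\end{equation}
With $\lambda_{s,t}=\rho_s\cdots\rho_{t-1}$ we have $V_t=I+\sum_{s<t}\lambda_{s,t}\phi_s\phi_s^\top$. Set
\[
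\hat\theta_t=V_t^{-1}\sum_{s<t}\lambda_{s,t}\phi_sY_s .
\]
Define the noise and bias of an observation by
\[
\xi_s=\one_D(A_s)\big(Y_s-\E[Y_s\mid\cG_s]\big),\qquad \zeta_s=\one_D(A_s)\big(\E[Y_s\mid\cG_s]-\theta^\top\phi_s\big).
\]
Then
\begin{equation}\label{eq:err}
\hat\theta_t-\theta=V_t^{-1}(Z_t+U_t-\theta),\qquad Z_t=\sum_{s<t}\lambda_{s,t}\phi_s\xi_s,\qquad U_t=\sum_{s<t}\lambda_{s,t}\phi_s\zeta_s .
\end{equation}

The first lemma replaces the elliptical potential lemma by a bound for each round. Its trace inequality is the one used for the information ratio by \citet{RVR2016}.

\begin{lemma}\label{lem:lev}
Let $X_t=x_t/t$. Then $\E_tX_{t+1}\le(1-g_t)X_t$ and $\E X_t\le16p/t^2$. In particular $\E x_t\le16p/t$.
\end{lemma}

\begin{proof}
The matrix $\Sigma=V_t^{-1/2}\E_t[\phi(A^*)\phi(A^*)^\top]V_t^{-1/2}$ has trace $x_t$. By \eqref{eq:ts},
\[
\E_t\big(\phi(A^*)^\top V_t^{-1}\phi_t\big)^2=\tr(\Sigma^2)\ge x_t^2/p .
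\]
The tower property gives $\E_tx_{t+1}=\E_tw_{t+1}(A^*)$. So \eqref{eq:SM} and $w_t\le1$ imply
\[
\rho_t\E_tx_{t+1}\le x_t-\frac{x_t^2}{2p}=(1-2g_t)x_t\le(1-g_t)^2x_t,
\]
which is the first claim. By Jensen's inequality, $\E X_{t+1}\le\E X_t\,(1-t\,\E X_t/(4p))$. As long as $\E X_{t+1}>0$, this gives $1/\E X_{t+1}\ge1/\E X_t+t/(4p)$. Since $X_1\le1$, either $\E X_t=0$ or $1/\E X_t\ge1+t(t-1)/(8p)\ge t^2/(16p)$.
\end{proof}

To handle the noise, put $Q_t=Z_t^\top V_t^{-1}Z_t$ and $e_t=\phi_t^\top V_t^{-1}Z_t$. Both are $\cG_t$-measurable, $Q_1=0$, and $e_t^2\le Q_t$. We use a discounted form of a recursion of \citet{LW1982}. From $Z_{t+1}=\rho_t(Z_t+\phi_t\xi_t)$ and \eqref{eq:SM},
\[
Q_{t+1}\le\rho_t\Big(Q_t+\frac{-e_t^2+2e_t\xi_t+w_t(A_t)\xi_t^2}{1+w_t(A_t)}\Big).
\]
Hence
\begin{equation}\label{eq:Q}
\E[Q_{t+1}\mid\cG_t]\le\frac{t}{t+1}\Big(Q_t-\tfrac12e_t^2+v^2w_t(A_t)\Big),
\end{equation}
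where the bracket is nonnegative.

\begin{lemma}[Noise at the action played]\label{lem:played}
$\sum_{t\le T}\E|e_t|\le12v\sqrt{p\pi T}$.
\end{lemma}

\begin{proof}
Replace $t/(t+1)$ in \eqref{eq:Q} by its square root, multiply by $\sqrt{t+1}$, take expectations and sum. By Lemma~\ref{lem:lev},
\[
\sum_{t\le T}\sqrt t\,\E e_t^2\le2v^2\sum_{t\le T}\sqrt t\,\E x_t\le64pv^2\sqrt T .
\]
Since $e_t=0$ unless $A_t\in D$, the Cauchy--Schwarz inequality gives
\[
\sum_{t\le T}\E|e_t|\le\Big(\sum_{t\le T}\frac{\pi}{\sqrt t}\Big)^{1/2}\Big(\sum_{t\le T}\sqrt t\,\E e_t^2\Big)^{1/2}\le v\sqrt{128p\pi T}.\qedhere
\]
\end{proof}

At the optimal action, the difficulty is that $Q_t$ is correlated with the event $\{A^*\in D\}$. We follow leverage, noise and posterior mass together, through one concave potential.

\begin{lemma}[Noise at the optimal action]\label{lem:opt}
$\E|\phi(A^*)^\top V_t^{-1}Z_t|\le35vp\sqrt{\pi/t}$.
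\end{lemma}

\begin{proof}
Let $y_t=\E_t[Q_t\one_D(A^*)]$. Multiply \eqref{eq:Q} by the $\cG_t$-measurable variable $\one_D(A^*)$ and apply $\E_t$. By \eqref{eq:ts}, $\E_t[\one_D(A^*)w_t(A_t)]=\pi_tx_t$. Therefore
\[
(t+1)\E_ty_{t+1}\le t(y_t+v^2\pi_tx_t).
\]
Put $\kappa=12pv^2$ and $J_t=t(y_t+\kappa\pi_t)$. Since $v^2x_t=\kappa g_t/3$ and $\E_t\pi_{t+1}=\pi_t$,
\[
\E_tJ_{t+1}\le J_t+\tfrac13g_t\,t\kappa\pi_t+\kappa\pi_t\le(1+g_t/3)(J_t+\kappa\pi_t).
\]
Define $F_t=X_t^{1/4}J_t^{3/4}$. We apply H\"older's inequality, Lemma~\ref{lem:lev}, and the bound $(1-g)(1+g/3)^3\le e^{-g}e^{g}=1$, to get
\[
\E_tF_{t+1}\le(\E_tX_{t+1})^{1/4}(\E_tJ_{t+1})^{3/4}\le X_t^{1/4}(J_t+\kappa\pi_t)^{3/4}\le F_t+\tfrac34t^{-1/4}X_t^{1/4}(\kappa\pi_t)^{3/4}.
\]
The last step uses the concavity of $u\mapsto u^{3/4}$ and $J_t\ge t\kappa\pi_t$. It is trivial if $\kappa\pi_t=0$.

Let $b=(16p)^{1/4}(\kappa\pi)^{3/4}$. Taking expectations and using H\"older's inequality and Lemma~\ref{lem:lev} again, we obtain $\E F_{t+1}\le\E F_t+\frac34bt^{-3/4}$. As $F_1\le b$, it follows that $\E F_t\le4bt^{1/4}$.

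Finally, $|\phi(A^*)^\top V_t^{-1}Z_t|\le\sqrt{w_t(A^*)}\sqrt{Q_t\one_D(A^*)}$. By the conditional Cauchy--Schwarz inequality, the expectation of this is at most
\[
\E\sqrt{x_ty_t}\le\E\sqrt{X_tJ_t}=\E\big[X_t^{1/3}F_t^{2/3}\big]\le\Big(\frac{16p}{t^2}\Big)^{1/3}(4bt^{1/4})^{2/3}=4^{2/3}\sqrt{192}\;vp\sqrt{\pi/t},
\]
and $4^{2/3}\sqrt{192}<35$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
$\sum_{t\le T}\E|\phi(\bar A_t)^\top V_t^{-1}U_t|\le3\epsilon\sqrt p\,\mu T$.
\end{lemma}

\begin{proof}
Let $\Gamma_t=\sum_{s<t}\lambda_{s,t}\one_D(A_s)$, which is $\cH_{t-1}$-measurable. As in \citet{Zanette2020}, the Cauchy--Schwarz inequality gives
\[
|\phi(a)^\top V_t^{-1}U_t|\le\Big(\sum_{s<t}\lambda_{s,t}(\phi(a)^\top V_t^{-1}\phi_s)^2\Big)^{1/2}\Big(\sum_{s<t}\lambda_{s,t}\zeta_s^2\Big)^{1/2}\le\epsilon\sqrt{w_t(a)W\Gamma_t}.
\]
We have $\Gamma_1=0$ and $\Gamma_{t+1}\le(1-g_t)\Gamma_t+\one_D(A_t)$. Summing gives $\sum_{t\le T}g_t\Gamma_t\le\sum_{t\le T}\one_D(A_t)$, so
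\[
\sum_{t\le T}\E[w_t(\bar A_t)\Gamma_t]=\sum_{t\le T}\E[x_t\Gamma_t]\le4p\pi T .
\]
The function $w_t$ vanishes outside $D$. By Cauchy--Schwarz and \eqref{eq:musums}, the sum in the lemma is thus at most $\epsilon(\sum_{t\le T}\mu_t)^{1/2}(4p\pi T)^{1/2}\le\epsilon\sqrt{8p}\,\mu T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The vector $\hat\theta_t$ is integrable and $\cH_{t-1}$-measurable, so \eqref{eq:ts} gives $\E[\hat\theta_t^\top\phi(A^*)]=\E[\hat\theta_t^\top\phi(A_t)]$. Hence
\[
BR_D(T)\le2\sum_{t\le T}\E\big|f(\bar A_t)\one_D(\bar A_t)-\hat\theta_t^\top\phi(\bar A_t)\big| .
\]
By \eqref{eq:err}, the right side is at most the sum of four contributions.
\begin{itemize}
\item The difference $f\one_D-\theta^\top\phi$ contributes at most $2\epsilon\sum_t\mu_t\le4\epsilon\mu T$.
\item The term $U_t$ contributes at most $6\epsilon\sqrt p\,\mu T$, by Lemma~\ref{lem:bias}.
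\item The term $Z_t$ contributes at most $12v\sqrt{p\pi T}+70vp\sqrt{\pi T}$, by Lemmas~\ref{lem:played} and~\ref{lem:opt}.
\item Since $V_t\succeq I$, we have $|\phi(a)^\top V_t^{-1}\theta|\le S\sqrt{w_t(a)W\one_D(a)}$. By Lemma~\ref{lem:lev} and \eqref{eq:musums}, this term contributes at most $2S\sum_t\sqrt{16p\mu_t/t}\le16S\sqrt{p\mu T}$.
\end{itemize}
Adding these bounds and using $\pi\le\mu$ completes the proof.
\end{proof}

\section{Further Proofs for Smooth Function Classes}

\subsection{Proof of Proposition~\ref{prop:cube}}\label{app:cube}

Put $n=\mu(D)T$. If $n\le1$, then \eqref{eq:musums} gives $BR_D(T)\le2B\sum_t\mu_t\le4Bn\le4Bn^{1/q}$. So assume $n>1$.

Let $p=\binom{d+\lfloor\beta\rfloor}{d}$. Rescale $D$ to the unit cube. On $D$, let $\phi$ list the $p$ monomials of degree at most $\lfloor\beta\rfloor$ in the rescaled coordinates, divided by $\sqrt p$. Set $\phi=0$ elsewhere. Let $\theta^\top\phi$ be the $L^2(D)$ projection of $f$ onto these polynomials. The map $f\mapsto\theta$ is linear, and by rescaling $|\theta|\le c\sup_D|f|$ with $c=c(d,\beta)$. The projection fixes polynomials, so
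\[
|\theta|\le cB\sqrt W,\qquad \sup_D|f-\theta^\top\phi|\le(1+c)Lh^\beta\sqrt W .
\]

We truncate the rewards, as in \citet{BCL2013}. Let $Y_t$ be $R_t$ clipped to $[-\tau,\tau]$, where $\tau=Bn^{1/q}$. It differs from the clipped value of $f(A_t)$ by at most $\min(|\eta_t|,2\tau)$. Therefore
\[
\Var(Y_t\mid\cG_t)\le\sigma^q(2\tau)^{2-q}\le2B^2n^{2/q-1}.
\]
Also $|Y_t-R_t|\le\tau^{1-q}|R_t|^q$, so
\[
\big|\E[Y_t\mid\cG_t]-f(A_t)\big|\le\tau^{1-q}(\|f\|_\infty+\sigma)^q\le Bn^{1/q-1}\sqrt W .
\]
Apply Theorem~\ref{thm:local} with $S=cB$, $v=\sqrt2Bn^{1/q-1/2}$ and $\epsilon=(1+c)Lh^\beta+Bn^{1/q-1}$. The claim follows because $\sqrt n\le n^{1/q}$. \qed

\subsection{Proof of Theorem~\ref{thm:zoom}}\label{app:zoom}

Put $\gamma=\beta/(q'\beta+z)\le1/2$ and $h_j=2^{-j}$. Constants in this proof depend only on $d,\beta,q,\sigma,c_0$.

For $0\le i\le j$, each cube of $\cD_i$ contains $2^{(j-i)d}$ cubes of $\cD_j$. Thus
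\begin{equation}\label{eq:refine}
N_j(f,u)\le2^{(j-i)d}N_i(f,u')\qquad\text{whenever }u\le u'.
\end{equation}
Given $u\ge1$, take $i=j-\lceil\beta^{-1}\log_2u\rceil$. Using \eqref{eq:refine} and \eqref{eq:zoom} if $i\ge0$, and $N_j\le2^{jd}$ if $i<0$, we obtain
\begin{equation}\label{eq:inflate}
\E N_j(f,uh_j^\beta)\le Cu^{d/\beta}2^{jz}\qquad(u\ge1).
\end{equation}

\begin{lemma}\label{lem:contract}
For all integers $s,n\ge1$,
\[
\frac1n\sum_{t=s}^{s+n-1}r_t\le\frac{r_s}{4}+Cn^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Conditionally on $\cH_{s-1}$, the rounds $s,\dots,s+n-1$ form an instance of our model with horizon $n$, whose prior is the current posterior. Both \eqref{eq:noise} and \eqref{eq:ts} hold for it. We apply Proposition~\ref{prop:cube} to this instance, for all dyadic cubes, with
\[
W=(1+\sigma+\|f\|_\beta)^4,\qquad B=1+\sigma,\qquad L=1 .
\]
Let $\bar A$ be its mixed action. The measure in \eqref{eq:mu} is now $\mu(D)=\E_s[W\one_D(\bar A)]$, which is $\cH_{s-1}$-measurable and almost surely finite.

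\emph{Step 1: the partition.} Put $m_j=h_j^{-q'\beta}/n$. Starting from $[0,1]^d$, split a cube $D\in\cD_j$ into its $2^d$ children whenever $\mu(D)>m_j$. The process stops because $m_j\to\infty$, and its leaves partition $\cA$. A leaf at level $j$ has $\mu(D)\le m_j$, and $(nm_j)^{1/q}=nh_j^\beta m_j$. By Proposition~\ref{prop:cube}, it contributes at most $Cnh_j^\beta m_j$ to the conditional regret.

If the root is a leaf, this is a constant. Any other leaf has a parent $P\in\cD_{j-1}$ with $\min(\mu(P),m_{j-1})=m_{j-1}$, and $h_j^\beta m_j=2^{(q'-1)\beta}h_{j-1}^\beta m_{j-1}$. Charging leaves to their parents gives
\begin{equation}\label{eq:psi}
\frac1n\sum_{t=s}^{s+n-1}r_t\le c_1\Big(\frac1n+\sum_{j\ge0}h_j^\beta\,\E\Psi_j\Big),\qquad \Psi_j=\sum_{D\in\cD_j}\min(\mu(D),m_j),
\end{equation}
for some constant $c_1\ge1$.

\emph{Step 2: bounding $\Psi_j$.} Let $f'$ be a draw from the law of $f$ given $\cH_{s-1}$, conditionally independent of everything else. Put $\Delta(a)=\max f'-f'(a)$. The marginal law of $f'$ is the prior. Given $\cH_{s-1}$, the pair $(f',\bar A)$ has the same law as $(f,A_s)$, so $\E\Delta(\bar A)=r_s$.

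Let $\Lambda=4c_1/(1-2^{-\beta})$ and let $u\ge1$. Separate the cubes according to whether they contain a point with $\Delta\le\Lambda uh_j^\beta$. This gives
\[
\Psi_j\le m_jN_j(f',\Lambda uh_j^\beta)+\mu\{a:\Delta(a)>\Lambda uh_j^\beta\}.
\]
By conditional independence, the last term has mean $\E[W\one\{\Delta(\bar A)>\Lambda uh_j^\beta\}]$. Splitting according to whether $W>u$, and using \eqref{eq:inflate}, we get
\begin{equation}\label{eq:three}
\E\Psi_j\le Cm_j2^{jz}u^{d/\beta}+\E[W\one\{W>u\}]+\E\big[W\one\{\Lambda Wh_j^\beta<\Delta(\bar A)\}\big].
\end{equation}
The middle term is at most $u^{-3d/\beta}\E W^{1+3d/\beta}\le Cu^{-3d/\beta}$, by \eqref{eq:zoom}.

\emph{Step 3: summing over levels.} Define the real number $j_*\ge0$ by $2^{j_*(q'\beta+z)}=n$, so that $2^{-j_*\beta}=n^{-\gamma}$. Since $\E\Psi_j\le\E W$, the levels $j>j_*$ contribute at most $Cn^{-\gamma}$ to $\sum_jh_j^\beta\E\Psi_j$.

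For $j\le j_*$ we have $m_j2^{jz}=2^{-(j_*-j)(q'\beta+z)}\le2^{-2\beta(j_*-j)}$. Choose $u$ so that $u^{d/\beta}=2^{\beta(j_*-j)/2}$. The first two terms of \eqref{eq:three} are then at most $C2^{-3\beta(j_*-j)/2}$. After multiplication by $h_j^\beta=n^{-\gamma}2^{\beta(j_*-j)}$, they sum to at most $Cn^{-\gamma}$. For the third term, summing a geometric series gives
\[
\sum_{j\ge0}Wh_j^\beta\one\{\Lambda Wh_j^\beta<\Delta(\bar A)\}\le\frac{\Delta(\bar A)}{\Lambda(1-2^{-\beta})}=\frac{\Delta(\bar A)}{4c_1}.
\]
Thus $\sum_jh_j^\beta\E\Psi_j\le r_s/(4c_1)+Cn^{-\gamma}$. Substituting in \eqref{eq:psi} proves the lemma.
\end{proof}

Let $\bar r_k$ be the average of $r_t$ over the block $2^k\le t<2^{k+1}$. Choose $s$ in this block with $r_s\le\bar r_k$, and take $n=2^{k+2}$. The rounds $s,\dots,s+n-1$ contain the next block, which has length $n/2$. As every $r_t$ is nonnegative, Lemma~\ref{lem:contract} gives
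\[
\bar r_{k+1}\le\tfrac12\bar r_k+C2^{-k\gamma}.
\]
We have $\bar r_0\le2\E\|f\|_\infty$ and $2^{-\gamma}\ge2^{-1/2}>1/2$. By induction, $\bar r_k\le C'2^{-k\gamma}$. Hence $BR(T)\le\sum_{k:2^k\le T}2^k\bar r_k\le C''T^{1-\gamma}$. \qed

\section{Proof of the Regret Lower Bound}\label{app:lower}

Constants in this proof depend only on $d,\beta,q,z$. Let $h=c_2T^{-1/(q'\beta+z)}$, where $c_2\le1/8$ is small. Put $\epsilon=h^\beta$, $m=\lceil4(8h)^{-z/d}\rceil$ and $K=m^d$. Then
\[
mh\le\min(1,5h^{1-z/d}),\qquad K\ge\max(4,(8h)^{-z}).
\]

\emph{The prior.} Divide $[0,mh]^d$ into cubes $D_1,\dots,D_K$ of side $h$, with centres $o_1,\dots,o_K$. Fix a smooth function $\chi:\R^d\to[0,1]$ with $\chi(0)=1$ and support in $\{|x|<1/2\}$. Let $\psi(x)=\chi(x)(1-|x|^\beta)$, and define
\[
f_0(a)=-\sum_{i=1}^d(a_i-mh)_+^\beta,\qquad f_k(a)=f_0(a)+\epsilon\,\psi\big((a-o_k)/h\big).
\]
The prior is uniform on $f_1,\dots,f_K$. The functions $x_+^\beta$ and $\psi$ are $\beta$-H\"older, and the rescaling of $\psi$ preserves its H\"older seminorm. So $\|f_k\|_\beta\le C$.

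The maximum of $f_k$ is $\epsilon$. Suppose that $\epsilon-f_k(a)\le2^{-j\beta}$. If $2^{-j}<h$, then $\psi(x)\le(1-|x|^\beta)_+$ forces $|a-o_k|\le2^{-j}$, so $N_j(f_k,2^{-j\beta})\le C$. If $2^{-j}\ge h$, then $a\in[0,mh+2^{-j}]^d$, so
\[
N_j(f_k,2^{-j\beta})\le(2^jmh+2)^d\le(5\cdot2^{jz/d}+2)^d\le C2^{jz}.
\]
This verifies \eqref{eq:zoom}.

\emph{The noise.} Let $\tau=\epsilon^{-1/(q-1)}$, and take $c_2$ small enough that $\epsilon/\tau=\epsilon^{q'}\le1/4$. Under $f_k$, for $0\le k\le K$, the reward at $a$ is $f_0(a)-\epsilon+\tau X$. Here $X$ is a fresh Bernoulli variable with mean
\[
\alpha=\big(\epsilon+f_k(a)-f_0(a)\big)/\tau\in[\epsilon^{q'},2\epsilon^{q'}].
\]
The mean reward is $f_k(a)$, and the noise has $q$th absolute moment at most $2\alpha\tau^q\le4$. The Kullback--Leibler divergence of the reward law under $f_0$ with respect to that under $f_k$ is zero outside $D_k$. Inside $D_k$ it is at most $(\alpha-\epsilon^{q'})^2/(\alpha(1-\alpha))\le2\epsilon^{q'}$. When $q=2$, standard Gaussian noise obeys the same bounds.

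\emph{The regret.} Fix a policy. Let $T_k$ be its number of plays in $D_k$, and let $\E^k$ denote expectation under $f_k$. The chain rule and Pinsker's inequality give $\E^kT_k\le\E^0T_k+T(\epsilon^{q'}\E^0T_k)^{1/2}$. Since $\sum_kT_k\le T$,
\[
\frac1K\sum_{k=1}^K\E^kT_k\le\frac TK+T\sqrt{\frac{\epsilon^{q'}T}{K}}\le\frac T4+T\sqrt{8^zc_2^{q'\beta+z}}\le\frac T2
\]
for small $c_2$. Under $f_k$, each play outside $D_k$ loses at least $\epsilon$. The Bayesian regret is therefore at least $\epsilon T/2=\frac12c_2^\beta T^{1-\beta/(q'\beta+z)}$. \qed

\section{Gaussian Process Priors and Kernel Classes}

We use two standard facts about the Mat\'ern-$\nu$ kernel on $[0,1]^d$; see \citet{VZ2011}. The associated process has $\beta$-H\"older paths for every $\beta<\nu$. Its RKHS consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\R^d)$, with an equivalent norm. We also use Fernique's theorem: an almost surely finite measurable seminorm of a Gaussian process has moments of all orders.

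\subsection{Proof of Corollary~\ref{cor:gp}}\label{app:gp}

In both parts, the moment condition in \eqref{eq:zoom} follows from Fernique's theorem. Fix $D\in\cD_j$, with centre $o$ and side $h=2^{-j}$. Constants below do not depend on $D$ or $j$.

\emph{Part (a).} We verify \eqref{eq:zoom} with $\beta=2$ and $z=0$. It suffices to consider small $h$. Let $\mathcal I$ be the set of coordinates in which $D$ is at distance at least $h$ from both $0$ and $1$. We claim that $D$ contains a point $a$ with $\max f-f(a)\le h^2$ with probability at most $Ch^{|\mathcal I|}$. This is trivial if $\mathcal I$ is empty.

Otherwise, put $G=(\partial_if(o))_{i\in\mathcal I}$. If such a point $a$ exists, then $f(a\pm h\mathbf e_i)\le f(a)+h^2$ for each coordinate vector $\mathbf e_i$ with $i\in\mathcal I$. Taylor's theorem gives $|\partial_if(a)|\le(1+\|f\|_{C^2})h$, and hence
\begin{equation}\label{eq:grad}
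|G|\le C(1+\|f\|_{C^2})h .
\end{equation}
By continuity and compactness, the eigenvalues of $\Cov(G)$ are bounded away from zero. So $G$ has a uniformly bounded density. Gaussian regression gives
\[
f=f^\perp+\E[fG^\top]\Cov(G)^{-1}G,
\]
where $f^\perp$ is independent of $G$. The coefficient functions have uniformly bounded $C^2$ norms. Thus $\|f\|_{C^2}\le\|f^\perp\|_{C^2}+C|G|$ and $\|f^\perp\|_{C^2}\le C\|f\|_{C^2}$. For small $h$, \eqref{eq:grad} therefore implies $|G|\le C(1+\|f^\perp\|_{C^2})h$. By independence, this event has probability at most $Ch^{|\mathcal I|}\E(1+\|f^\perp\|_{C^2})^{|\mathcal I|}\le C'h^{|\mathcal I|}$, which proves the claim.

At most $2^dh^{-|\mathcal I|}$ cubes have a given index set $\mathcal I$. Summing over $\mathcal I$ gives $\E N_j(f,2^{-2j})\le C$, and Theorem~\ref{thm:zoom} applies.

\emph{Part (b).} Fix a smooth $\chi\ge0$ that equals $1$ on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. Let $b(a)=2h^\nu\chi((a-o)/h)$ and $D'=o+(-h,h)^d$. By scaling of the Sobolev norm, the RKHS norm $\|b\|$ is bounded uniformly in $h\le1$.

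If $D$ contains a point $a$ with $\max f-f(a)\le h^\nu$, then $(f+b)(a)>\max f$, so $a^*(f+b)\in D'$. By the Cameron--Martin theorem, the law of $f+b$ has density $\exp(\Xi-\|b\|^2/2)$ with respect to that of $f$, where $\Xi\sim N(0,\|b\|^2)$. For $\alpha\in(0,1)$, H\"older's inequality gives
\[
\PP\big(a^*(f+b)\in D'\big)\le e^{\|b\|^2/(2\alpha)}\,\PP(A^*\in D')^{1-\alpha}.
\]
Each point belongs to at most $2^d$ of the sets $D'$. Summing over the $2^{jd}$ cubes and using concavity yields $\E N_j(f,2^{-j\nu})\le C_\alpha2^{jd\alpha}$. For $\beta<\nu$, apply \eqref{eq:refine} with $i=\lfloor j\beta/\nu\rfloor$ to obtain
\[
\E N_j(f,2^{-j\beta})\le C'_\alpha2^{jd(1-\beta/\nu+\alpha)}.
\]
So Theorem~\ref{thm:zoom} applies with $z=d(1-\beta/\nu+\alpha)$ for small $\alpha$. Its exponent $(\beta+z)/(2\beta+z)$ tends to $1/2$ as $\beta\uparrow\nu$ and $\alpha\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

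\emph{Discretisation.} On each cube of $\cD_j$, an admissible $f$ is within $L2^{-j\beta}$ of a polynomial of degree at most $\lfloor\beta\rfloor$ that is bounded by $B+L$. On a fixed cube, such polynomials are uniformly Lipschitz. Taking $j$ large, we find a finite set $\cA_0$ with $\max f-\max_{\cA_0}f\le B/T$ for every admissible $f$.

Restrict the player to $\cA_0$, and round each reward at random, without bias, to a neighbouring point of $B\mathbb Z$. The rounded rewards satisfy \eqref{eq:noise} with $2B$ in place of $\sigma$. The proof of Theorem~\ref{thm:worst} is unchanged when actions and $A^*$ are restricted to $\cA_0$, because the polynomial approximations remain valid there. So \eqref{eq:worst} holds for TS in the discretised problem, with $3B$ in place of $B$.

\emph{Duality.} The discretised problem has countably many histories. Its deterministic policies form a countable product $\Pi$ of copies of $\cA_0$, which is compact and metrisable. Call an admissible $f$, together with its reward laws, an environment. In a fixed environment, the expected regret is continuous on $\Pi$. Indeed, along a convergent sequence of policies the probability of each complete history converges, so the laws converge in total variation by Scheff\'e's lemma, and the regret is bounded by $2BT$.

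We use the minimax theorem of \citet{Fan1953} in the following form. If $X$ is compact and convex, $Y$ is convex, and $F(x,y)$ is affine in each variable and continuous in $x$, then $\min_x\sup_yF=\sup_y\min_xF$. Let $X$ be the set of probability measures on $\Pi$ with the weak topology. Let $Y$ be the set of finitely supported priors on environments, and let $F$ be the expected regret relative to $\cA_0$. Under each such prior, \eqref{eq:noise} holds by the tower property, and TS is a mixture of deterministic policies. Hence $\sup_y\min_xF$ is at most the bound just obtained. So a single randomised policy obeys this bound in every environment. Comparing with the best action in $\cA$ adds at most $B$.

\emph{Mat\'ern balls.} It remains to show that $\|f\|_\nu\le C\|f\|_H$, where $H=H^{\nu+d/2}(\R^d)$. Let $\hat f$ be the Fourier transform of $f$. The Cauchy--Schwarz inequality gives $\|f\|_\infty\le C\int|\hat f|\le C\|f\|_H$. Given a cube of side $h$, split $\hat f$ at $|\omega|=1/h$. The high-frequency part of $f$ is bounded by
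\[
C\|f\|_H\Big(\int_{|\omega|>1/h}|\omega|^{-2\nu-d}\,d\omega\Big)^{1/2}\le C\|f\|_Hh^\nu .
\]
Put $k=\lfloor\nu\rfloor+1>\nu$. On the cube, the low-frequency part differs from its Taylor polynomial of degree $k-1$ by at most
\[
Ch^k\int_{|\omega|\le1/h}|\omega|^k|\hat f(\omega)|\,d\omega\le Ch^k\|f\|_H\Big(\int_{|\omega|\le1/h}|\omega|^{2k-2\nu-d}\,d\omega\Big)^{1/2}\le C\|f\|_Hh^\nu .
\]
Thus $[f]_\nu\le C\|f\|_H$ for every $\nu>0$, including integer $\nu$. \qed

\end{document}
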